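# Truncation Protects: Privacy Amplification by Low-Rank Denoising and the Optimal Utility-Privacy Trade-off for Collaborating Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning often adds Gaussian noise to the clients' matrices and then removes most of it by truncating singular values. The truncation is accounted for as post-processing, so the noise is calibrated to the Frobenius norm of a client's contribution. We prove that truncation **amplifies privacy**, on every input and with no spectral gap assumption.

Consider $d\times h$ matrices, $d\ge h$, whose neighbours differ by at most 1 in operator norm. The Gaussian mechanism needs noise of order $\sqrt h$. If only the best rank-$r$ approximation is published, noise of order $r^{1/3}h^{1/6}$ is necessary and sufficient. If singular values are soft-thresholded a fixed margin above the $(r+1)$-st, the order drops to the dimension-free $\sqrt r$.

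Applying the last rule to the Fourier slices of $K$ stacked client matrices gives a one-round variant of FedCEO. Its utility-privacy trade-off is $R\sqrt d/K$, where $R$ is the total rank. We show that no algorithm with the same Gaussian differential privacy improves on this by more than a constant.

## 1 Introduction

Differentially private federated learning clips each client's update and perturbs it with Gaussian noise (McMahan et al., 2018). The noise fills every direction, while the signal often occupies few. FedCEO (Li et al., 2025) exploits this. Its server stacks the noisy client matrices, takes a Fourier transform across clients, and soft-thresholds the singular values of each slice. Its privacy proof treats this step as post-processing. Its utility bound carries the ambient factor $\sqrt{dh}$, which is reported as $\sqrt d$ by absorbing $h$ into the constant.

Truncation, however, also discards most of what the noisy matrix says about any one client. For vectors this effect is familiar: reporting only the index of the largest noisy coordinate is private under $\ell_\infty$ sensitivity (Dwork & Roth, 2014). There is reason to expect a matrix analogue, because a perturbation of operator norm 1 projects onto any tangent space of the rank-$r$ matrices with Frobenius norm at most $\sqrt{2r}$.

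Three obstacles stand in the way. The tangent space is selected by the very noise that must hide the client. The retained singular values are repelled by the discarded ones and so carry information about them. Finally, privacy must hold on inputs with no spectral gap. We show that the leak through repulsion is real, determine its size, and remove it.

| Published function of $X=A+\sigma G$ | Noise level $\sigma$ required |
|---|---|
| $X$ itself | $\Theta(\sqrt h)$ |
| Best rank-$r$ approximation (Theorem 3.2) | $\Theta(r^{1/3}h^{1/6})$ |
| Soft-thresholding with a margin (Theorem 3.1) | $\Theta(\sqrt r)$ |

*Table 1. Operator-norm sensitivity 1, constant $(\epsilon,\delta)$, $d$ large and $2r\le d$.*

**Contributions.**

1. We give a deterministic rank-$r$ denoiser for which only the top $r$ singular values of the difference between two inputs count toward the privacy loss. This is tight for every difference when $2r\le d$. It also yields the optimal error for private low-rank approximation under operator-norm adjacency, with no gap condition and no logarithmic factor.
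2. We determine the worst-case privacy of ordinary rank truncation. The exponents $1/3$ and $1/6$ come from the spectral edge of a random matrix.
3. We obtain the minimax utility-privacy trade-off, up to absolute constants, for client stacks with any prescribed ranks in the Fourier domain.

### 1.1 Related Work

Gaussian noise followed by spectral truncation goes back at least to Dwork et al. (2014). Mangoubi & Vishnoi (2023) sharpened its utility analysis, and Fan et al. (2026) use it in recent work. All of these account for the truncation as post-processing. Amplification by shuffling (Erlingsson et al., 2019), iteration (Feldman et al., 2018) and random projection (Hu et al., 2026) relies on further secret randomness. Our maps use none.

Kapralov & Talwar (2013) study operator-norm adjacency under pure privacy, with error linear in the dimension. The noisy power method (Hardt & Price, 2014) has square-root dependence on the dimension, but pays for a number of iterations that depends on the gap and on $\log d$. The closest idea appears in the query lower bounds of Simchowitz et al. (2018): a product of a deformed Gaussian matrix with a vector exposes only one noisy column. That observation controls algorithms making few such products, and does not cover an exact SVD.

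Our proofs use the Gaussian change of variables of Ramer (1974). We adapt to singular values the gap comparison that Mangoubi & Vishnoi (2023) proved for Dyson Brownian motion. The edge estimates follow the method of Ledoux & Rider (2010), and the use of convexity at the edge is in the spirit of Bourgade et al. (2014). The minimax lower bound is a score attack (Cai et al., 2023).

## 2 Preliminaries

### 2.1 Federated Learning

There are $K$ clients, and client $k$ holds a matrix $Y_k\in\mathbb R^{d\times h}$. We assume $d\ge h$ and $d\ge2$. Two datasets are adjacent if they differ in the data of one client. The letters $c,C$ denote positive absolute constants that may change from line to line.

Fourier slices are complex, so we work in $\mathbb F^{d\times h}$ with $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). The inner product is $\operatorname{Re}\operatorname{tr}(X^*Y)$, and $G$ is a standard Gaussian matrix for it.

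### 2.2 Differential Privacy

Two laws are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged.

Let $\Phi$ be the normal distribution function. Let $\mathsf d(P,P')$ be the least $\mu$ such that
$$\mathbb E_Pg\le\Phi\big(\Phi^{-1}(\mathbb E_{P'}g)+\mu\big)$$
for all tests $0\le g\le1$, and likewise with $P,P'$ exchanged. A mechanism is **$\mu$-Gaussian differentially private ($\mu$-GDP)** if its output laws on adjacent inputs satisfy $\mathsf d\le\mu$. We use these facts from Dong et al. (2022):

- $\mathsf d$ satisfies the triangle inequality and does not increase under post-processing.
- $\mathsf d(A+\sigma G,A'+\sigma G)=\|A-A'\|_F/\sigma$.
- The values $\mu^2$ add under adaptive composition.
- $\mathrm{KL}(P\|P')\le\mathsf d(P,P')^2/2$.
- $\mu$-GDP implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-differential privacy for every $\delta$.

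### 2.3 Low-rankness

Write $X=\sum_is_iu_iv_i^*$ with $s_1\ge\dots\ge s_h$, and set $s_i=0$ for $i>h$. Let $\|X\|=s_1$ and
$$[X]_r=\sum_{i\le r}s_iu_iv_i^*,\qquad \|X\|_{(r)}=\Big(\sum_{i\le r}s_i^2\Big)^{1/2}.$$

For a real tensor $\mathcal W=(W_1,\dots,W_K)$, the Fourier slices are $\overline W^{(q)}=K^{-1/2}\sum_ke^{-2\pi\mathrm iqk/K}W_k$, $q\in\mathbb Z_K$. Fix public ranks $r_q=r_{-q}\in\{0,\dots,h\}$ with **total rank** $R=\sum_qr_q\ge1$. Equal ranks give the low tubal rank model. Taking $r_q=0$ for $q\ne0$ gives one shared low-rank matrix.

**Definition 2.1 (Soft-thresholding with a margin).** For $w>0$, let
$$\mathcal S_{r,w}(X)=\sum_i(s_i-s_{r+1}-w)_+\,u_iv_i^*.$$

This matrix has rank at most $r$ and lies within $s_{r+1}(X)+w$ of $X$ in operator norm. By Weyl's inequality,
$$\|\mathcal S_{r,w}(A+E)-A\|\le s_{r+1}(A)+2\|E\|+w.\tag{1}$$

## 3 Main Algorithm

### 3.1 FedCEO with a Margin

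> **Algorithm 1** (one round). **Input:** ranks $(r_q)$ and noise level $\sigma$.
>
> 1. Client $k$ caps the singular values of $Y_k$ at 1, adds $\sigma G_k$, and uploads the result.
> 2. The server computes the Fourier slices of the stacked uploads.
> 3. It applies $\mathcal S_{r_q,\sigma\sqrt d}$ to slice $q$.
> 4. It inverts the transform and publishes the real tensor $\widehat{\mathcal W}$.

This differs from a FedCEO denoising round in the clipping norm and the choice of thresholds. Its server-side cost is the same.

As in amplification by shuffling, the party doing the amplification is trusted. The improved guarantee holds against anyone who sees $\widehat{\mathcal W}$ but neither the uploads nor the noise. Against the server itself, the guarantee is the usual $(2\sqrt h/\sigma)$-GDP.

### 3.2 Analysis

**Theorem 3.1 (Dimension-free amplification).** Let $1\le r\le h$ and $w\ge\sigma\sqrt d$. For all $A,\Delta\in\mathbb F^{d\times h}$,
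$$\mathsf d\big(\mathcal S_{r,w}(A+\sigma G),\ \mathcal S_{r,w}(A+\Delta+\sigma G)\big)\le C\frac{\|\Delta\|_{(r)}}\sigma\le C\frac{\sqrt r\,\|\Delta\|}\sigma .$$
If $2r\le d$, then for every $\Delta$ the supremum of the left side over $A$ is at least $\|\Delta\|_{(r)}/\sigma$.

*Proof.* See Appendix B.2.

The proof splits $\Delta$ into a part acting on the discarded singular directions and a low-rank remainder, which is absorbed by shifting the noise. This shift depends on the noise itself. The margin keeps its Jacobian small. Without a margin, part of the amplification is lost.

**Theorem 3.2 (Ordinary truncation).** Let $1\le r\le h$ and $\eta>0$.

(a) Let $0<\epsilon\le1$, $0<\delta\le1/3$ and $L=\log(4/\delta)$. If
$$\sigma\ge C\eta\,(r+L)^{1/3}h^{1/6}\sqrt L/\epsilon,$$
then $[A+\sigma G]_r$ and $[A'+\sigma G]_r$ are $(\epsilon,\delta)$-indistinguishable whenever $\|A-A'\|\le\eta$.

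(b) If $d\ge C$ and $\sigma\le c\eta\,r^{1/3}h^{1/6}$, then for some $A,A'$ with $\|A-A'\|\le\eta$ the two outputs have total variation distance at least $0.9$. In particular, they are not $(1,1/3)$-indistinguishable.

*Proof.* See Appendix B.4.

Part (a) covers every function of $[X]_r$, including FedCEO's fixed-threshold step on a slice when its output is capped at rank $r$.

**Corollary 3.3 (Optimal low-rank approximation).** Call real matrices adjacent if $\|A-A'\|\le1$. There is a $\mu$-GDP mechanism with output $\widehat A$ of rank at most $r$ such that, for every $A$,
$$\mathbb E\|\widehat A-A\|\le s_{r+1}(A)+C\sqrt{rd}/\mu .$$
If $\mu\le c\sqrt{rd}$, every $\mu$-GDP mechanism has expected error at least $c\sqrt{rd}/\mu$ on some $A$ of rank at most $r$.

*Proof.* See Appendix B.5.

## 4 Utility-Privacy Trade-off Analysis

### 4.1 Utility Analysis

**Definition 4.1 (Model utility).** Assume $\log K\le d$. Let $\mathfrak W$ be the set of tensors with $\|W_k\|\le1/2$ for all $k$ and $\operatorname{rank}\overline W^{(q)}\le r_q$ for all $q$. Client $k$ holds $Y_k=W_k+\nu N_k$, where the $N_k$ are independent standard Gaussian matrices and $\nu=1/(8\sqrt d)$. Thus the local estimation error is comparable to the clipping radius. Define
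$$\epsilon_u^2=\sup_{\mathcal W\in\mathfrak W}\frac1K\,\mathbb E\|\widehat{\mathcal W}-\mathcal W\|_F^2 .$$

The data model is used only for utility. Privacy is required on all datasets.

**Theorem 4.2 (Utility).** Algorithm 1 satisfies $\epsilon_u^2\le C\frac RK(1+\sigma^2d)$.

*Proof.* See Appendix B.5.

### 4.2 Privacy Analysis

**Theorem 4.3 (Privacy).** Algorithm 1 is $\mu$-GDP with $\mu=C\sqrt{R/K}/\sigma$. Running it for $T$ adaptive rounds is $\sqrt T\mu$-GDP. Both statements remain true if a public tensor, such as the previous round's models, is added before denoising.

*Proof.* See Appendix B.5.

### 4.3 Optimality of the Utility-Privacy Trade-off

**Theorem 4.4 (Minimax trade-off).** For every $\mu>0$, the infimum over all $\mu$-GDP algorithms satisfies
$$\inf\epsilon_u^2\asymp\min\Big\{R,\ h,\ \frac RK+\frac{R^2d}{K^2\mu^2}\Big\},$$
with absolute constants. The rate is attained by Algorithm 1 or by the zero output.

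*Proof.* See Appendix B.6.

**Summary.** When the privacy term determines the rate, the optimal trade-off is
$$\epsilon_u\cdot\mu\asymp R\sqrt d/K.$$
Treating steps 2–4 as post-processing requires $\sigma=2\sqrt h/\mu$, and Theorem 4.2 then gives $\sqrt{Rdh/K}$. Taking credit for discarding all but $b$ frequencies gives $\sqrt{Rbdh}/K$. For square matrices and constant $R$, this is $d/K$. Accounting for the singular value step improves it to the optimal $\sqrt d/K$.

## 5 Conclusion

Low-rank denoising improves the utility-privacy trade-off by a square root of the dimension beyond what post-processing arguments show. The gain comes from the privacy side. It requires client contributions with spread-out spectra, since by Theorem 3.1 a low-rank difference gains nothing in the worst case.

Our utility results concern one round of estimation, and we have not optimized constants. The attack behind Theorem 3.2(b) uses singular values. We leave open whether the top singular vectors alone already satisfy the $\sqrt r$ bound.

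## A More on Preliminaries

We use the following known facts. Put $e_*=\sqrt{\beta d}+\sqrt{\beta h}$ and $\rho_j=j^{2/3}h^{-1/6}$.

**(A1) Concentration** (Vershynin, 2018). A 1-Lipschitz function of a standard Gaussian vector is 1-sub-Gaussian about its mean. This applies to a $\chi_n$ variable, whose mean lies in $[\sqrt n-n^{-1/2},\sqrt n]$. Also $\mathbb E\|G\|^2\le Cd$ and $\mathbb E(s_1(G)-s_h(G))^2\le Ch$. For real $G$, $\mathbb E\|G\|\le2\sqrt d$.

**(A2) Matrix functions** (Bhatia, 1997; Aleksandrov & Peller, 2016). Let $f$ be smooth with compactly supported derivative. On Hermitian matrices, $M\mapsto f(M)$ is Lipschitz in operator norm, with a constant depending only on $f$. In an eigenbasis of $M$, its derivative multiplies entries by the divided differences of $f$ at pairs of eigenvalues.

**(A3) Density and diffusion** (Dumitriu & Edelman, 2002; Bru, 1989; König & O'Connell, 2001). Let $a=(\beta(d-h+1)-1)/2\ge0$. On the chamber $s_1>\dots>s_h>0$, the singular values of $G$ have density proportional to
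$$e^{-|s|^2/2}\prod_is_i^{2a}\prod_{i<j}(s_i^2-s_j^2)^\beta .$$
If $a\ge1/2$, the singular values of a matrix Brownian motion started in the chamber stay in it and solve
$$\mathrm ds_i=\mathrm dB_i+\Big[\frac a{s_i}+\frac\beta2\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big]\mathrm dt,$$
where the $B_i$ are independent Brownian motions.

**(A4) Path model** (Dumitriu & Edelman, 2002). The numbers $\pm s_i(G)$ are distributed as the eigenvalues of the weighted adjacency matrix $J$ of a path on $2h$ vertices. Edge $(i,i+1)$ has weight $b_i$. The weights are independent, with $b_{2m-1}\sim\chi_{\beta(d-m+1)}$ and $b_{2m}\sim\chi_{\beta(h-m)}$.

**(A5) Upper tail** (Ledoux & Rider, 2010, together with (A1) for large $y$). For $y\ge0$,
$$\Pr[s_1(G)>e_*+yh^{-1/6}]\le Ce^{-cy^{3/2}}.$$

**(A6) Variance bound** (Brascamp & Lieb, 1976). If $s$ has density $e^{-U}$ on an open convex set and $\nabla^2U\succ0$, then $\operatorname{Var}\langle z,s\rangle\le\mathbb E\,z^\top(\nabla^2U)^{-1}z$.

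## B Proofs of Main Theory

### B.1 Shifts That Depend on the Noise

By scaling, take $\sigma=1$ in B.1–B.4. Write $X=A+G$. For a Lipschitz vector field $v$ on $\mathbb F^{d\times h}$, let $Dv$ be its real-linear derivative, which exists almost everywhere. Put
$$Z_v=\langle G,v(X)\rangle-\operatorname{tr}Dv(X),\qquad Q_v=\|v(X)\|_F^2+\|Dv(X)\|_{HS}^2,$$
where $HS$ denotes the Hilbert–Schmidt norm. We abbreviate $X+tv(X)$ to $X+tv$.

**Lemma B.1.** Let $v$ be bounded and $\kappa$-Lipschitz in operator norm, and let $|t|\le1/(2\kappa)$. There is a random variable $\Lambda_t\ge\exp(-tZ_v-t^2Q_v)$ such that, for bounded measurable $F$,
$$\mathbb EF(X)=\mathbb E[F(X+tv)\Lambda_t].\tag{2}$$
Consequently,
$$\mathbb E\exp(tZ_v-t^2Q_v)\le1.\tag{3}$$
If $F(X+tv)\to F(X)$ almost surely as $t\downarrow0$, then
$$t^{-1}\,\mathbb E[F(X+tv)-F(X)]\to\mathbb E[F(X)Z_v].\tag{4}$$

*Proof.* By the contraction principle, $x\mapsto x+tv(x)$ is a bi-Lipschitz bijection. Changing variables gives (2) with
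$$\Lambda_t=|\det(I+tDv)|\,\exp\big(-t\langle G,v\rangle-t^2\|v\|_F^2/2\big).$$
Every complex eigenvalue $z$ of $tDv$ has $|z|\le1/2$, so $\log|1+z|\ge\operatorname{Re}z-|z|^2$. Schur's inequality gives $\sum|z|^2\le t^2\|Dv\|_{HS}^2$. This proves the lower bound on $\Lambda_t$.

Taking $F=1$ and replacing $t$ by $-t$ gives (3). By (2), the left side of (4) equals $\mathbb E[F(X+tv)(1-\Lambda_t)/t]$. Since $v$ and $Dv$ are bounded, $(1-\Lambda_t)/t\to Z_v$ in $L^1$. ∎

We now construct the fields. Fix a smooth nondecreasing $f$ with $f=0$ on $(-\infty,0]$ and $f=1$ on $[1,\infty)$. Let
$$H=\mathcal H(X)=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$
Its eigenvalues are $\pm s_i(X)$ and $d-h$ zeros.

Let $\|\Delta\|\le1$ and $w>0$. Let $\tau=\tau(X)\ge0$ be 1-Lipschitz in operator norm. Put
$$\Gamma_\pm=f\big((\tau I\mp H)/w\big),\qquad\Gamma=\Gamma_+\Gamma_- .$$
Even functions of $H$ are block diagonal, and odd functions are block off-diagonal. We may therefore define fields $\xi,\zeta,\psi$ by
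$$\mathcal H(\xi)=\Gamma\,\mathcal H(\Delta)\,\Gamma,\qquad\zeta=\Delta-\xi,\qquad\mathcal H(\psi)=\Gamma_--\Gamma_+ .$$
The matrix $\xi$ annihilates, on both sides, the singular vectors with $s_i\ge\tau$.

**Lemma B.2.** The three fields are bounded and $(C/w)$-Lipschitz in operator norm. Let $n$ be the number of eigenvalues of $H$ above $\tau-w$, and let
$$\Sigma=\sum_\lambda\max(w,\tau-\lambda)^{-2},$$
summed over the eigenvalues of $H$ with multiplicity. For $v\in\{\zeta,\psi\}$, almost everywhere,
$$\operatorname{rank}v\le2n,\qquad\|v\|_F^2\le Cn,\qquad Q_v\le Cn(1+\Sigma),\qquad|\operatorname{tr}Dv|\le Cnd/w .$$

*Proof.* The Lipschitz bound follows from (A2) and $\|\Gamma_\pm\|\le1$.

The matrices $I-\Gamma_\pm$ have rank at most $n$, so $I-\Gamma$ and $\mathcal H(\psi)$ have rank at most $2n$. Also
$$\mathcal H(\zeta)=(I-\Gamma)\mathcal H(\Delta)+\Gamma\mathcal H(\Delta)(I-\Gamma).$$
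Since $\mathcal H$ doubles rank and $\|v\|\le2$, the first two bounds follow.

By the product rule, $Dv$ is a sum of at most four terms. Each is $D\Gamma_\pm$ followed by a map that increases Frobenius norms by at most a constant factor. It thus suffices to bound the Hilbert–Schmidt and nuclear norms of $D\Gamma_+$, as $\Gamma_-$ is symmetric to it.

With $\tau$ held fixed, $D\Gamma_+$ multiplies the entries of the dilated perturbation by the divided differences $q_{\lambda\lambda'}$ of $x\mapsto f((\tau-x)/w)$. These vanish unless one eigenvalue, say $\lambda$, exceeds $\tau-w$. In that case
$$|q_{\lambda\lambda'}|\le C/\max(w,\tau-\lambda').$$
Indeed, the bound $C/w$ always holds, and if $\tau-\lambda'>2w$ then $\lambda-\lambda'\ge(\tau-\lambda')/2$. Hence $\sum q_{\lambda\lambda'}^2\le Cn\Sigma$ and $\sum|q_{\lambda\lambda'}|\le Cnd/w$.

Varying $\tau$ adds the rank-one operator $E\mapsto D\tau[E]\,f'((\tau I-H)/w)/w$. Its norm is at most $C\sqrt n/w$. Since $\Sigma\ge w^{-2}$ when $n\ge1$, it obeys the same two bounds. ∎

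### B.2 Proof of Theorem 3.1

Write $\mathcal S=\mathcal S_{r,w}$. If $r=h$, the upper bound is that of the Gaussian mechanism, so let $r<h$. Suppose first that $\|\Delta\|\le1$, and take $\tau=s_{r+1}(X)+w$. Then always $n\le r$ and $\Sigma\le2d/w^2\le2$.

**Step 1: tails.** Let $v\in\{\zeta,\psi\}$. By Lemma B.2 and (3),
$$\mathbb Ee^{tZ_v}\le e^{Crt^2}\tag{5}$$
for $|t|\le c\sqrt d$. For larger $|t|$, Lemma B.2 gives
$$|Z_v|\le C\sqrt r\,\|G\|_{(2r)}+Cr\sqrt d .$$
The function $\|G\|_{(2r)}$ is 1-Lipschitz and has mean at most $C\sqrt{rd}$. So (A1) gives $\mathbb Ee^{tZ_v}\le\exp(C|t|r\sqrt d+Crt^2)$. Hence (5) holds for all $t$.

**Step 2: the derivative of a test.** Almost surely, the singular values of $X$ are distinct, positive and different from $\tau$. Put
$$\Pi=\sum_{s_i>\tau}u_iv_i^*,\qquad\gamma(X)=\operatorname{Re}\,u_{r+1}^*\Delta v_{r+1}\in[-1,1].$$

Adding $t\xi$ fixes the singular triples above $\tau$. For small $t$, the other singular values remain below the threshold. The matrix $\Gamma$ is the identity on the eigenvectors of $\pm s_{r+1}$, so $s_{r+1}$ changes by $t\gamma+o(t)$. Therefore
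$$\mathcal S(X+t\xi)=\mathcal S(X)-t\gamma\Pi+o(t).$$

Since $\tau\ge w$, we have $\psi=\sum_i[1-f((\tau-s_i)/w)]u_iv_i^*$. Its coefficients are nondecreasing in $s_i$, equal 1 above $\tau$, and vanish for $i>r$. For $t\ge0$, adding $t\psi$ thus preserves the singular vectors, their order, $s_{r+1}$ and $\gamma$. For small $t\ge0$,
$$\mathcal S(X+t\psi)=\mathcal S(X)+t\Pi .$$

Let $0\le g\le1$ be smooth with bounded gradient. Then $F=g\circ\mathcal S$ is Lipschitz. Apply (4) to $F$ with the field $\xi$, and to $\gamma F$ with the field $\psi$. Dominated convergence gives
$$\mathbb E[FZ_\xi]=-\mathbb E\big[\gamma\,\langle\nabla g(\mathcal S(X)),\Pi\rangle\big]=-\mathbb E[\gamma FZ_\psi].$$
Let $p(t)=\mathbb EF(A+t\Delta+G)$. Since $Z_\xi+Z_\zeta=\langle G,\Delta\rangle$,
$$p'(0)=\mathbb E[F\langle G,\Delta\rangle]=\mathbb E[FS],\qquad S=Z_\zeta-\gamma Z_\psi .$$

**Step 3: integration.** By Step 1, $\mathbb E\exp(S^2/(Cr))\le2$. Unless $F$ is almost everywhere 0 or almost everywhere 1, we have $0<p<1$. Jensen's inequality under the probability density $F/p$ gives
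$$|p'|\le C\sqrt r\;p\sqrt{\log(2/p)}.$$
This holds at every $t$, because $A$ was arbitrary. Applying it to $1-g$ gives the same bound with $1-p$ in place of $p$.

For $x\le1/2$, $\Phi'(\Phi^{-1}(x))\ge cx\sqrt{\log(2/x)}$. Hence $t\mapsto\Phi^{-1}(p(t))$ is $C\sqrt r$-Lipschitz. Smooth tests approximate every test in $L^1$ of both output laws. We conclude that $\mathsf d\le C\sqrt r\,\|\Delta\|$ for every $\Delta$.

Now split $\Delta=[\Delta]_r+(\Delta-[\Delta]_r)$. The first part costs at most $\|\Delta\|_{(r)}$ by the Gaussian mechanism. The second has operator norm at most $\|\Delta\|_{(r)}/\sqrt r$. The triangle inequality proves the upper bound.

**Step 4: tightness.** Let $U,V$ hold the top $r$ left and right singular vectors of $\Delta$. Since $2r\le d$, there is $U'\in\mathbb F^{d\times r}$ with orthonormal columns orthogonal to $U$. Take $A=\ell\,U'V^*$, fix $E$, and let $\ell\to\infty$.

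The top-$r$ singular spaces of $X=A+E$ converge to the spans of $U'$ and $V$. Both $\|X-[X]_r\|$ and the threshold stay bounded. Hence $U^*\mathcal S(X)V\to U^*EV$.

The two limiting laws, for $E=G$ and $E=\Delta+G$, are standard Gaussians whose means differ by $\|\Delta\|_{(r)}$. Passing to the limit on continuous tests proves the claim. ∎

### B.3 The Spectral Edge

**Lemma B.3 (Pure noise).** For $1\le j\le h/216$ and $y\ge1$,
$$\Pr[s_j(G)<e_*-Cy\rho_j]\le e^{-y^2j},\qquad\Pr[s_{j+1}(G)>e_*-c\rho_j]\le Ce^{-cj}.$$

*Proof.* Use (A4). With $b_0=b_{2h}=0$,
$$x^\top Jx=\sum_i(b_{i-1}+b_i)x_i^2-\sum_ib_i(x_{i+1}-x_i)^2.\tag{6}$$
By (A1), $\mathbb E(b_{i-1}+b_i)\le e_*$. For $2\le i\le h$, this mean is also at least $e_*-Ci/\sqrt h$.

Choose an even $\ell$ between $(h/j)^{1/3}$ and $2(h/j)^{1/3}$. Then $\ell\ge6$, $j\ell\le h$, and
$$j\ell/\sqrt h\asymp\sqrt h/\ell^2\asymp\rho_j,\qquad1/\ell\asymp\rho_j^2/j.$$
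Delete the vertices $\ell,2\ell,\dots,j\ell$. This leaves $j$ boxes of $\ell-1$ vertices and a tail. By interlacing, $s_j$ is at least the smallest of the top eigenvalues of the boxes. Likewise, $s_{j+1}$ is at most the largest top eigenvalue among the boxes and the tail.

*First bound.* In each box, take a tent-shaped unit vector $x$ that vanishes at both ends and is constant across odd edges. We can arrange $|x_i|\le C\ell^{-1/2}$ and $|x_{i+1}-x_i|\le C\ell^{-3/2}$. Even edges have mean weight at most $\sqrt{2h}$, so (6) gives $\mathbb E\,x^\top Jx\ge e_*-C\rho_j$.

The variable $x^\top Jx=2\sum b_ix_ix_{i+1}$ is sub-Gaussian with variance proxy $C/\ell\le C\rho_j^2/j$. For a large enough constant, each box fails with probability at most $e^{-2y^2j}$. A union bound over the $j$ boxes finishes this part.

*Second bound.* Fix a small constant $c_1$. With probability at least $1-Ce^{-cj}$, two things hold in every box:

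- All edges touching the box have weight at least $\sqrt h/2$.
- All partial sums of $b_i-\mathbb Eb_i$ along these edges have absolute value at most $c_1\sqrt h/\ell$.

The first follows from (A1). The second follows from the maximal inequality for sub-Gaussian sums, since $h/\ell^3\asymp j$.

Let $x$ be supported in a box, and let $\nabla x$ be its vector of increments. Then $|x|\le\ell|\nabla x|$. Summation by parts gives
$$\Big|\sum_i(b_i-\mathbb Eb_i)(x_i^2+x_{i+1}^2)\Big|\le Cc_1\frac{\sqrt h}\ell\,|x|\,|\nabla x|\le\frac{\sqrt h}4|\nabla x|^2 .$$
By (6), $x^\top Jx\le(e_*-\sqrt h/(4\ell^2))|x|^2$.

The tail is the path model of size $(d-m)\times(h-m)$, with $m=j\ell/2$. Its value of $e_*$ is smaller by at least $m/(2\sqrt h)\asymp\rho_j$. Applying (A5) with $y=cj^{2/3}$ completes the proof. ∎

**Lemma B.4 (Arbitrary input).** Let $1\le k\le ch$ and let $A$ be arbitrary. With probability at least $1-2e^{-k}$, the singular values of $A+G$ satisfy
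$$s_k\ge\sqrt d,\qquad s_k-s_j\ge c\rho_j\quad\text{for all }Ck\le j\le h.\tag{7}$$

*Proof.* For $A=0$, apply the first bound of Lemma B.3 at $k$ and sum the second over $Ck\le j\le h/216$. Larger $j$ follow by monotonicity after decreasing $c$.

The event (7) is increasing in the gaps $g_i=s_i-s_{i+1}$, $1\le i\le h$. It therefore suffices to show that the gap vector of $A+G$ stochastically dominates that of $G$.

Assume first that $a\ge1/2$. By (A3), the drift of $g_i$ for $i<h$ is
$$\frac\beta{g_i}-\frac{ag_i}{s_is_{i+1}}-\frac{\beta g_i}2\sum_{j\ne i,i+1}\Big[\frac1{(s_i-s_j)(s_{i+1}-s_j)}+\frac1{(s_i+s_j)(s_{i+1}+s_j)}\Big].$$
The drift of $g_h$ is
$$\frac a{g_h}-\beta g_h\sum_{j<h}\frac1{(s_j-s_h)(s_j+s_h)}.$$
Every denominator in a subtracted term is a product of two nonnegative combinations of gaps. So the drift of each gap is nondecreasing in every other gap.

Suppose the singular values $s(A)$ lie in the open chamber. Drive two solutions, started from $s(A)$ and $\theta s(A)$ with $0<\theta<1$, by the same Brownian motions. The difference $z$ of their gap vectors solves $\dot z=M(t)z$, where $M(t)$ is the Jacobian of the gap drift averaged over the segment joining them. This matrix is continuous in $t$ and has nonnegative off-diagonal entries. Since $z(0)\ge0$, we get $z(1)\ge0$.

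Stochastic order is preserved by weak limits. We may thus let $\theta\to0$ and then approximate an arbitrary $A$.

The only case with $a<1/2$ is the real square case. There, apply the result to the matrix $X'$ obtained by deleting a column. Interlacing gives $s_k(X)\ge s_k(X')$ and $s_j(X)\le s_{j-1}(X')$, which yields (7) with adjusted constants. ∎

### B.4 Proof of Theorem 3.2

**(a)** Write $A'=A+\eta\Delta$ with $\|\Delta\|\le1$, and let $k=r+\lceil L\rceil$. If $k>ch$, then $k^{1/3}h^{1/6}\ge c\sqrt h$ and the Gaussian mechanism already gives the claim. Otherwise, use the fields of B.1 with
$$\tau=s_r(X),\qquad w=\rho_k .$$

*Invariance.* Almost surely $s_r>s_{r+1}$. We claim that then
$$[X+t\xi]_r=[X]_r\qquad(0\le t\le cw).\tag{8}$$
The top $r$ singular triples are unchanged. On the span of the eigenvectors of $H$ with $|\lambda|<\tau$,
$$\pm\mathcal H(X+t\xi)\preceq\pm H+t\Gamma^2 .$$
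Since $f(y)\le Cy$ for $y\ge0$, the eigenvalues on the right are at most $|\lambda|+Ct(\tau-|\lambda|)/w<\tau$. This proves (8).

*Size of the shift.* On the event (7), the first $Ck$ positive eigenvalues contribute at most $Ck/w^2=C(h/k)^{1/3}$ to $\Sigma$. The remaining positive eigenvalues contribute at most
$$C\sum_{j\ge k}\rho_j^{-2}\le C(h/k)^{1/3}.$$
The $d$ nonpositive eigenvalues contribute at most 1. After enlarging $C$, (7) also gives $n\le Ck$. By Lemma B.2,
$$Q_\zeta\le m^2,\qquad m=C_1k^{1/3}h^{1/6}=C_1k/w,$$
except with probability $2e^{-k}\le\delta/2$. Here $C_1$ is a sufficiently large absolute constant.

Apply (3) with $t=-\sqrt L/m$, which is allowed because $|t|\le w/C_1$. Markov's inequality gives
$$\Pr\big[Z_\zeta<-2m\sqrt L,\ Q_\zeta\le m^2\big]\le e^{-L}=\delta/4 .$$

*Conclusion.* The hypothesis on $\sigma$ ensures $3\eta m\sqrt L\le\epsilon$. In particular, $\eta\le w/C_1$. Thus, with probability at least $1-\delta$,
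$$\Lambda_{-\eta}\ge\exp(\eta Z_\zeta-\eta^2Q_\zeta)\ge e^{-\epsilon}.$$

Let $F(X)$ be the indicator of an event determined by $[X]_r$. Apply (2) to $x\mapsto F(x+\eta\Delta)$, with the field $\zeta$ and $t=-\eta$. By (8),
$$\mathbb EF(X+\eta\Delta)=\mathbb E[F(X+\eta\xi)\Lambda_{-\eta}]=\mathbb E[F(X)\Lambda_{-\eta}]\ge e^{-\epsilon}\big(\mathbb EF(X)-\delta\big).$$
Exchanging $A$ and $A'$ completes (a).

**(b)** Let $M(X)=\frac1r\sum_{i\le r}s_i(X)$, which is a function of $[X]_r$. Now put $m=r^{1/3}h^{1/6}$. We first prove
$$\operatorname{Var}M(G)\le C/m^2.\tag{9}$$

By (A3), the Hessian of the negative log-density of the singular values dominates the quadratic form
$$\mathcal E(x)=|x|^2+\sum_{i<j}\frac{(x_i-x_j)^2}{(s_i-s_j)^2}.$$
Let $\bar x_n$ be the average of $x_1,\dots,x_n$. Then $\bar x_h^2\le\mathcal E(x)/h$. For $n\le n'\le2n$, Jensen's inequality gives
$$(\bar x_n-\bar x_{n'})^2\le\frac1{nn'}\sum_{i\le n,\,j\le n'}(x_i-x_j)^2\le\frac{4(s_1-s_{n'})^2}{n'^2}\,\mathcal E(x).$$
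Telescope along $n_p=\min(2^pr,h)$, stopping at $h$:
$$\sup_x\frac{|\bar x_r|}{\sqrt{\mathcal E(x)}}\le h^{-1/2}+2\sum_{p\ge1}\frac{s_1-s_{n_p}}{n_p}.$$

We have $\|s_1-s_n\|_{L^2}\le C\rho_n$. For $n\le h/216$ this follows from Lemma B.3 and (A5), and for larger $n$ from (A1). The right side above therefore has $L^2$ norm at most
$$h^{-1/2}+C\sum_pn_p^{-1/3}h^{-1/6}\le C/m.$$
Now (A6) gives (9). Also $\mathbb EM(G)\ge c\sqrt d$, because $M(G)\ge\|G\|_F^2/(h\|G\|)$.

It suffices to treat $\eta=C_2/m$ for a large constant $C_2$. Let $G_0$ be an independent copy of $G$, and choose $C_3$ with $\Pr[\|G_0\|>C_3\sqrt d]\le0.01$. Set
$$A=G_0,\qquad A'=(1+\theta)G_0,\qquad\theta=\eta/(C_3\sqrt d).$$
For $d\ge C$ we have $\theta\le1$.

Averaged over $G_0$, the two noisy matrices are distributed as $\sqrt2\,G$ and $\sqrt2\,\lambda G$, where $1+\theta/2\le\lambda\le2$. The means of $M$ therefore differ by at least $c\eta$, while by (9) both standard deviations are at most $C/m$. For $C_2$ large, Chebyshev's inequality gives a threshold test with advantage $0.95$.

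Hence some realization with $\|G_0\|\le C_3\sqrt d$ has advantage at least $0.94$. For this realization, $\|A-A'\|\le\eta$. ∎

### B.5 Proofs of Corollary 3.3 and Theorems 4.2 and 4.3

**Corollary 3.3.** Output $\mathcal S_{r,\sigma\sqrt d}(A+\sigma G)$ with $\sigma=C\sqrt r/\mu$. Theorem 3.1 and (1) give the upper bound.

For the lower bound, let $D=\lfloor c\sqrt{rd}/\mu\rfloor\ge1$. Consider matrices supported on the first $r$ columns with operator norm at most $D$. By a volume argument, they contain a $D/2$-separated set of size $2^{rd}$. Each is at most $D$ adjacency steps from zero, so its output law has divergence at most $D^2\mu^2/2$ from the output law at zero. For small $c$, Fano's inequality shows that on some member the error is at least $D/4$ with probability at least $1/4$. ∎

**Theorem 4.2.** Write the server's slice $q$ as $\overline W^{(q)}+E^{(q)}$. The error $E^{(q)}$ is the sum of a Gaussian matrix with entry variance $\nu^2+\sigma^2$ and a Fourier slice of the clipping residuals.

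Client $k$'s residual has operator norm at most $\nu(\|N_k\|-4\sqrt d)_+$. By (A1), its second moment is at most $Ce^{-2d}$. The operator norm of a Fourier slice of the residuals therefore has second moment at most $CKe^{-2d}\le C$. Hence
$$\mathbb E\|E^{(q)}\|^2\le C(1+\sigma^2d).$$

The error of the denoised slice has rank at most $2r_q$. By (1), its squared Frobenius norm is at most $2r_q(2\|E^{(q)}\|+\sigma\sqrt d)^2$. Sum over $q$ and apply Parseval's identity. ∎

**Theorem 4.3.** Replacing one client changes each Fourier slice by at most $2/\sqrt K$ in operator norm. The slices with $0\le q\le K/2$ determine the others. They carry independent standard Gaussian noise, scaled by $\sigma$ in real slices and by $\sigma/\sqrt2$ in complex ones.

If $r_q=0$, the output slice is zero. Otherwise Theorem 3.1 shows that it is $(C\sqrt{r_q/K}/\sigma)$-GDP. Compose over slices and then over rounds. A public offset changes only $A$, which is arbitrary in Theorem 3.1. ∎

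### B.6 Proof of Theorem 4.4

Theorems 4.2 and 4.3 give the third term as an upper bound. Each $W_k$ has rank at most $\min(R,h)$, so the zero output gives the first two.

For the lower bound, denote the claimed rate by $\mathcal R$. Note that $\mathcal R\ge1/K\ge e^{-d}$. Projecting each output slice onto the operator-norm ball of radius $1/2$ does not increase the risk, so assume this has been done.

**The prior.** For $0\le q\le K/2$, assign a set $I_q$ of $r_q$ columns, taken consecutively in cyclic order, and put $I_{-q}=I_q$. Each column lies in at most $m=2\lceil R/h\rceil$ of these sets.

Let $V$ be the space of real tensors whose slice $q$ is supported on the columns $I_q$. Its dimension is $p=Rd$. Draw
$$\mathcal W\sim N(0,\theta^2I_V),\qquad\theta^2=\alpha K/(md),$$
where $\alpha\le1/64$ is a small absolute constant.

The entries of each $W_k$ are independent, with variances that depend only on the column and are at most $\alpha/d$. By (A1),
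$$\Pr[\mathcal W\notin\mathfrak W]\le Ke^{-d/(32\alpha)}\le e^{-d/(64\alpha)}.\tag{10}$$

**The Bayes risk.** Let $\mathcal N=(N_k)_k$ and $S=\nu^{-1}P_V\mathcal N-\theta^{-2}\mathcal W$, where $P_V$ is the orthogonal projection onto $V$. The Gaussian vector $S$ is uncorrelated with the data $\mathcal W+\nu\mathcal N$, hence independent of the data and of the output. Thus
$$\mathbb E\langle\widehat{\mathcal W}-\mathcal W,S\rangle=p.\tag{11}$$

A law with mean $z$ has divergence at least $|z|^2/2$ from the standard Gaussian. Together with privacy, this gives
$$\mathbb E\big\|\mathbb E[N_k\mid\widehat{\mathcal W},\mathcal W,N_{-k}]\big\|_F^2\le2\,I(N_k;\widehat{\mathcal W}\mid\mathcal W,N_{-k})\le\mu^2 .$$
By Jensen's inequality and $\mathbb E\|P_V\mathcal N\|_F^2=p$,
$$\mathbb E\big\|\mathbb E[S\mid\widehat{\mathcal W},\mathcal W]\big\|_F^2\le2\nu^{-2}\min(p,K\mu^2)+2p/\theta^2 .$$
Condition on $(\widehat{\mathcal W},\mathcal W)$ in (11) and apply Cauchy–Schwarz:
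$$\frac1K\mathbb E\|\widehat{\mathcal W}-\mathcal W\|_F^2\ge\frac14\min\Big\{\frac{\alpha R}m,\ \max\Big(\frac{\nu^2p}K,\frac{\nu^2p^2}{K^2\mu^2}\Big)\Big\}\ge c\alpha\mathcal R .$$
The last step uses $R/m\ge\min(R,h)/4$.

The per-client loss has $L^2$ norm at most $Ch$. By (10), tensors outside $\mathfrak W$ contribute at most $Cd\,e^{-d/(128\alpha)}$ to the Bayes risk. For $\alpha$ small enough, this is less than half of $c\alpha\mathcal R$. Hence $\epsilon_u^2\ge c\mathcal R$. ∎
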